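\documentclass{article}

\parskip \medskipamount
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\renewenvironment{proof}{\noindent {\bf Proof.}}{\hfill $\Box$}
\allowdisplaybreaks[4]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmax}{argmax}

\title{A turnpike theorem for time-consistent portfolio selection \\ with monotone mean-variance preferences}
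\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equilibrium portfolio of a monotone mean-variance (MMV) investor as the horizon $n$ tends to infinity.
The main model is an incomplete discrete-time market with finitely many regimes, positive transition probabilities, and returns that are bounded up to a nondegenerate Gaussian term.
We prove that the unique equilibrium, divided by a deterministic multiplier, converges to the long-run optimal portfolio for \emph{exponential} utility, hedging demand included.
The limit is the same for every optimized certainty equivalent whose marginal loss satisfies Inada and doubling conditions and is strictly increasing where it is positive.
Relative to the multiplier, the gain from committing for any fixed number of periods tends to zero.
Under MMV preferences, the logarithms of the multiplier and of the equilibrium value are asymptotic to $\sqrt{2\Gamma n}$, with an explicit $\Gamma>0$.
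We treat the strictly monotone variant when returns and regime switches are conditionally independent. There the gain from commitment persists, and in some markets the value tends to $-\infty$.
The convergence and the growth law of the multiplier also hold in continuous time, for deterministic equilibria in jump-diffusion markets with constant parameters and an explicit bound on the jump sizes.
\end{abstract}

\section{Introduction}

The mean-variance (MV) criterion can prefer a payoff to another one that is larger in every state.
\citet{MMRT} removed this defect by introducing monotone mean-variance (MMV) preferences, and \citet{WCLC} proposed a strictly monotone version (SMMV) in which marginal utility is bounded below by a parameter $\zeta$.
Much of the subsequent literature asks what the repair changes in a dynamic market.
For an investor who can commit to a plan, it often changes nothing: the MV and MMV optimal portfolios agree for continuous prices, and in many models with jumps \citep{StrubLi,Cerny,CRS}.

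These optimal plans are time-inconsistent.
An investor who cannot commit looks instead for an equilibrium among her successive selves \citep{Strotz}.
For the MV criterion this problem is well understood \citep{BC,HJZ,Czichowsky,BKM}.
In a Black--Scholes market, the discounted MV equilibrium position does not depend on the horizon.
\citet{LXY} developed verification theorems for general law-dependent preferences.

The work closest to ours is \citet{WCL}, who formulated the equilibrium problem for MMV and SMMV preferences.
In a Brownian market with deterministic parameters, they found that the equilibrium is the MV equilibrium times a factor that exceeds one and increases with the horizon.
So the repair does matter without commitment, and it matters more when maturity is distant.
This raises the question of what kind of investor the repair produces in the long run.
Their model cannot settle it, because in a Gaussian market the preference affects only the size of the position.

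We answer this question in markets with skewed returns and stochastic investment opportunities.
Far from maturity, the MMV investor behaves like an exponential utility maximizer with a large risk tolerance.
The reason is as follows.
Each self regards the gains of her successors as a background risk.
Her marginal utility is nonnegative, unbounded and has mean one, so as this risk grows it concentrates far in the left tail.
Locally that tail is exponential, and her original utility function drops out of the first-order condition.
Under MV preferences marginal utility is affine, and no such concentration occurs.

Classical portfolio turnpike theorems concern expected utility \citep{Mossin,HR,GKRX}.
They rely on the growth of wealth, and they assume that the utility function already resembles the limiting one at large wealth.
Here wealth plays no role, and the preference need not resemble exponential utility anywhere.
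Our result is also related to two axiomatic ones.
\citet{KS} showed that time consistency essentially singles out the entropic criterion among law-invariant risk measures.
\citet{MPST} characterized mixtures of entropic criteria by monotonicity and additivity over independent risks; see also \citet{PST} on background noise.
In our setting such criteria emerge from equilibrium behavior, although the preference is neither assumed to be time-consistent nor additive.
To our knowledge, this has not been observed before.

Our contributions are the following.
The first three concern the discrete-time regime-switching market of Assumption~\ref{ass:market} and the preferences of Assumption~\ref{ass:pref}. These include MMV ($\zeta=0$) and SMMV with a constant $\zeta$.
When $\zeta>0$, we also assume that returns and regime switches are conditionally independent.

\emph{Firstly}, we prove that the equilibrium position with $n$ periods to go is $\beta_n(w^*+o(1))$, where $\beta_n\to\infty$ is deterministic; see Theorem~\ref{thm:turnpike}.
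The portfolio $w^*$ depends on the preference only through $\zeta$.
For $\zeta=0$ it is the long-run exponential utility portfolio, and the investor's pricing measure converges to a martingale measure of minimal entropy rate.
The proof uses exponential tilting, as in \citet{BR} and in the conditional limit theorem of \citet{VC}.
The difficulty is that the summands of the background risk are endogenous, and nothing is known in advance about their relative sizes.
We therefore prove a tail estimate for \emph{arbitrary} regime-dependent positions; see Theorem~\ref{thm:tail}.

\emph{Secondly}, we show that time-inconsistency disappears in the limit precisely when $\zeta=0$; see Theorem~\ref{thm:commit}.
In that case the right to bind any fixed number of future selves is worth $o(\beta_n)$, while one period of trading is worth a positive multiple of $\beta_n$.
For $\zeta>0$, binding a single successor is already worth a positive multiple of $\beta_n$ in every regime with a nonzero risk premium.

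\emph{Thirdly}, we determine the growth of $\beta_n$ and of the equilibrium value; see Theorem~\ref{thm:growth}.
For MMV preferences both are $\exp((1+o(1))\sqrt{2\Gamma n})$.
In contrast, for every $\zeta>0$ there is a market in which the SMMV value tends to $-\infty$, although holding only the bond gives zero; see Proposition~\ref{prop:sign}.

\emph{Finally}, we return to continuous time.
We consider multi-asset jump-diffusion markets with constant parameters and a bound on the jump sizes.
There is exactly one continuous deterministic MMV or SMMV equilibrium, and it obeys the same turnpike and growth laws; see Theorem~\ref{thm:ct}.
This includes the constant-parameter model of \citet{WCL}.

Section~\ref{sec:model} sets up the problem.
Sections~\ref{sec:turnpike} and~\ref{sec:growth} treat the limiting portfolio and the growth rates, and Section~\ref{sec:ct} treats continuous time.
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists what remains open.
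All proofs are in the appendix.

\section{Model and problem formulation}\label{sec:model}

\subsection{Notation}

Let $E$ be a finite set of regimes.
For $h:E\to\R$, let $\langle h\rangle$ be the arithmetic mean of its values, and put $\mathcal S=\{h\ge0:\langle h\rangle=1\}$.
For $w:E\to\R^d$, put $\|w\|=\max_i|w(i)|$.
We write $x_n\sim y_n$ if $x_n/y_n\to1$, and $x_n\asymp y_n$ if the ratio stays between two positive constants.
The constants $c,C>0$ and $q\in(0,1)$ may change from line to line.
They depend only on the market and the preference, unless a subscript or the text says otherwise.

Pointwise convergence of finite concave functions on $\R^k$ is locally uniform. We often use the following consequence.
\begin{itemize}
\item[(F)] If such functions converge to a finite function with a unique maximizer, then their suprema and their maximizers converge to those of the limit.
\end{itemize}

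\subsection{Wealth dynamics}

There are $d$ stocks and a bond with a deterministic interest rate.
All amounts are expressed in units of the bond maturing at $T$.
The excess return over period $t$ is
\[
R_t=Y_t+\sigma(\xi_{t-1})\varepsilon_t,\qquad t=1,2,\dots,
\]
where $\xi_t\in E$ is the regime.
Let $\F_t$ be generated by $\xi_0$ and $(\xi_s,Y_s,\varepsilon_s)_{s\le t}$.
Given $\F_{t-1}$, the law of $(\xi_t,Y_t)$ depends only on $\xi_{t-1}$, and $\varepsilon_t$ is a standard normal vector independent of $(\xi_t,Y_t)$.
We write $\PP^i$ for the law with $\xi_0=i$, and $\PP$ for the law with $\xi_0$ uniform.
Put $p_{ij}=\PP^i(\xi_1=j)$ and $\mu(i)=\E^i[R_1]$.

\begin{assumption}\label{ass:market}
Every $p_{ij}$ is positive, $Y_1$ is bounded, every $\sigma(i)$ is an invertible $d\times d$ matrix, and $\mu(i)\ne0$ for some $i$.
\end{assumption}

The matrix $\mathsf P=(p_{ij})$ has a unique invariant distribution $\varpi$.
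The joint law of $(\xi_1,Y_1)$ is otherwise arbitrary, and the Gaussian term may be arbitrarily small.
In particular, returns may be correlated with changes in investment opportunities, which creates a hedging demand.
When $\zeta>0$ we will exclude this by the condition
\begin{itemize}
\item[(I)] $R_1$ and $\xi_1$ are independent under every $\PP^i$.
\end{itemize}
A predictable sequence of positions $(\eta_t)$ produces the terminal wealth $X_T=x_0+\sum_{t\le T}\eta_t\cdot R_t$.
We call it admissible if each $\eta_t$ has moments of all orders.

\subsection{Objective function}

We use the optimized certainty equivalents of \citet{BT},
\begin{equation}\label{eq:V}
V(X)=\sup_{\lambda\in\R}\big\{\lambda-\E[\ell(\lambda-X)]\big\},\qquad \psi:=\ell',
\end{equation}
with the additive constant in $\ell$ chosen so that $V(0)=0$.
By duality, these are divergence preferences in the sense of \citet{MMR}.
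We write $V^i$ for the criterion under $\PP^i$, and $V_t$ for the criterion applied to the conditional law given $\F_t$.

\begin{assumption}\label{ass:pref}
The marginal loss $\psi$ is continuous and nondecreasing, with
\[
\zeta:=\psi(-\infty)\in[0,1),\qquad \psi(+\infty)=\infty,\qquad \limsup_{z\to\infty}\frac{\psi(2z)}{\psi(z)}<\infty .
\]
It is strictly increasing on $\{\psi>\zeta\}$.
\end{assumption}

The doubling condition implies that $\psi$ and $\ell$ grow at most polynomially.
For $\zeta=0$, the two limits are the Inada conditions.
The choice
\[
\ell(z)=\zeta z+\frac\theta2\Big(z-\frac\zeta\theta\Big)_+^2+\frac{1-\zeta^2}{2\theta},\qquad \psi(z)=\max(\zeta,\theta z),
\]
gives the SMMV objective in \citet[equation (7)]{WCL}, with risk aversion $\theta>0$ and constant $\zeta$.
For $\zeta=0$ it gives MMV.
The MV criterion corresponds to $\psi(z)=\theta z$, which violates Assumption~\ref{ass:pref}.

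Assumptions~\ref{ass:market} and~\ref{ass:pref} are in force until the end of Section~\ref{sec:growth}.

\subsection{Time-inconsistent control problem}

\begin{definition}
An admissible sequence of positions is an open-loop Nash equilibrium control (ONEC) if $V_{t-1}(X_T+\eta\cdot R_t)\le V_{t-1}(X_T)$ a.s.\ for every $t\le T$ and every $\F_{t-1}$-measurable $\eta$ with moments of all orders.

A sequence of measurable rules, mapping the history of the market and of past positions to the next position, is a closed-loop Nash equilibrium control (CNEC) if the following holds. After every history, the prescribed position maximizes $V_{t-1}(X_T)$, given that the later rules are followed.
\end{definition}

For any sequence of maps $\pi_k:E\to\R^d$, indexed by the number $k\ge1$ of remaining periods, define
\begin{equation}\label{eq:G}
G_n=\sum_{t=1}^n\pi_{n-t+1}(\xi_{t-1})\cdot R_t,\qquad v_n=\sum_{k=1}^n\|\pi_k\|^2 .
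\end{equation}
Let $G_n^{(L)}$ be the same gain earned over the periods $L+1,\dots,L+n$.
Thus $G_0=0$ and $G_{n+1}=\pi_{n+1}(\xi_0)\cdot R_1+G_n^{(1)}$.

\begin{proposition}\label{prop:eq}
Each problem in the recursion
\begin{equation}\label{eq:rec}
\big(\lambda_{n+1}(i),\pi_{n+1}(i)\big)=\argmax_{(\lambda,\eta)\in\R\times\R^d}\big\{\lambda-\E^i[\ell(\lambda-\eta\cdot R_1-G_n^{(1)})]\big\},\qquad n\ge0,
\end{equation}
has a unique solution.
For every $T$, the positions $\pi_{T-t+1}(\xi_{t-1})$ form the unique ONEC and the unique CNEC. Moreover,
\begin{equation}\label{eq:foc}
\E^i[\psi(\lambda_n(i)-G_n)]=1,\qquad \E^i[R_1\psi(\lambda_n(i)-G_n)]=0 .
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{pf:eq}.
\end{proof}

The equilibrium value with zero initial wealth is $J_n(i)=V^i(G_n)$.
The variable $\psi(\lambda_n(i)-G_n)$ is the density with which the current self prices marginal payoffs.

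\section{Characterization for the long-horizon equilibrium}\label{sec:turnpike}

We begin with the effect of a large background risk on marginal utility.
The strategy in the next theorem need not be an equilibrium.

\begin{theorem}\label{thm:tail}
Let $(\pi_k)$ be any sequence of maps $E\to\R^d$ with $v_n\to\infty$.
Then there are $y_n\in\R$, $h_n\in\mathcal S$, $\beta_n\to\infty$ and $\delta_n\to0$ such that, for all large $n$, all $j\in E$ and all $u\in\R$,
\begin{equation}\label{eq:tail}
\big|\E^j[\psi(y_n+\beta_nu-G_n)]-\zeta-(1-\zeta)h_n(j)e^u\big|\le\delta_ne^{2|u|}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:tail}.
\end{proof}

This estimate suggests a limiting one-period problem.
For nonzero $h:E\to[0,\infty)$, define
\begin{equation}\label{eq:T}
\begin{aligned}
w^h(i)&=\argmax_{w\in\R^d}\big\{\zeta\,w\cdot\mu(i)-(1-\zeta)\log\E^i[e^{-w\cdot R_1}h(\xi_1)]\big\},\\
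\T h(i)&=\E^i[e^{-w^h(i)\cdot R_1}h(\xi_1)],\qquad \hat\T h=\T h/\langle\T h\rangle .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:ergodic}
The map $h\mapsto w^h$ is well defined, bounded and continuous.
Suppose that $\zeta=0$ or that (I) holds.
Then there is a unique pair $(r,h^*)\in(0,\infty)\times\mathcal S$ with $\T h^*=rh^*$.
Moreover, $h^*>0$, the portfolio $w^*:=w^{h^*}$ is not identically zero, and $\hat\T^Lh\to h^*$ uniformly in $h\in\mathcal S$ as $L\to\infty$.
\end{lemma}

\begin{proof}
See Appendix~\ref{pf:ergodic}.
\end{proof}

The eigenvalue equation implies that
\[
Z_L=r^{-L}e^{-X_L^*}\frac{h^*(\xi_L)}{h^*(\xi_0)},\qquad\text{where } X^*_L=\sum_{t=1}^Lw^*(\xi_{t-1})\cdot R_t,
\]
is a positive martingale with mean one.
We can now state the main result.

\begin{theorem}[Turnpike]\label{thm:turnpike}
Suppose that $\zeta=0$ or that (I) holds, and let $(\pi_n)$ be the equilibrium.
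Then there are positive numbers $\beta_n\to\infty$ with $\beta_{n+1}/\beta_n\to1$ such that
\[
\frac{\pi_n(i)}{\beta_n}\longrightarrow w^*(i)\qquad\text{for every } i\in E.
\]
Furthermore, for every fixed $L\ge1$,
\begin{equation}\label{eq:kernel}
\E^i[\psi(\lambda_n(i)-G_n)\,|\,\F_L]\longrightarrow\zeta+(1-\zeta)Z_L\qquad\text{in }\mathbb L^1(\PP^i).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:turnpike}.
\end{proof}

\begin{remark}
Let $\zeta=0$. The eigenvalue equation then reads
\[
rh^*(i)=\min_w\E^i[e^{-w\cdot R_1}h^*(\xi_1)],
\]
which is the ergodic Bellman equation of risk-sensitive control \citep{HM}.
An investor who maximizes $\E[-e^{-X_T}]$ holds $w^h$ with $h=\T^{n-1}1$ when $n$ periods remain. This position also tends to $w^*$.

The measure $\mathbb Q^*$ with density process $Z$ is a martingale measure, by the first-order condition for $w^*$.
Under any martingale measure $\mathbb Q$, we have $\E^{\mathbb Q}[\log Z_L]=-L\log r+O(1)$.
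This expectation is a lower bound for the relative entropy of $\mathbb Q$ on $\F_L$, with equality for $\mathbb Q^*$.
Hence $\mathbb Q^*$ has the minimal entropy rate $-\log r$. It is the long-run form of the measure studied by \citet{Frittelli}.
\end{remark}

We next measure how much time-inconsistency remains.
Let $J_n^L(i)$ be the value of a self who may dictate the first $L$ positions:
\[
J_n^L(i)=\sup_{\eta\text{ admissible}}V^i\Big(\sum_{t=1}^L\eta_t\cdot R_t+G_{n-L}^{(L)}\Big)\ge J_n(i).
\]

\begin{theorem}\label{thm:commit}
If $\zeta=0$, then $J_n^L(i)-J_n(i)=o(\beta_n)$ for every $i$ and every fixed $L$.
If $\zeta>0$ and (I) holds, then $\liminf_n(J_n^2(i)-J_n(i))/\beta_n>0$ for every $i$ with $\mu(i)\ne0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:commit}.
\end{proof}

\section{Growth of the investment amount and of the value}\label{sec:growth}

Suppose that $\zeta=0$ or that (I) holds.
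For $w:E\to\R^d$, let $A(w)$ be the matrix with entries $A_{ij}(w)=\E^i[e^{-w(i)\cdot R_1};\xi_1=j]$.
Let $\phi(\gamma)$ be the logarithm of the Perron eigenvalue of $A(\gamma w^*)$, and put
\begin{equation}\label{eq:Gamma}
I(\gamma)=\gamma\phi'(\gamma)-\phi(\gamma),\qquad \Gamma=\int_0^1\frac{I(\gamma)}\gamma\,d\gamma .
\end{equation}
Also put
\[
\rho=\zeta\sum_i\varpi_i\,w^*(i)\cdot\mu(i)-(1-\zeta)\log r .
\]
These quantities depend only on the market and on $\zeta$.

\begin{theorem}\label{thm:growth}
Suppose that $\zeta=0$ or that (I) holds. Then $0<\Gamma<\infty$, and for every $i$,
\[
\int_1^{\beta_n}\log^+\psi(z)\,\frac{dz}z\sim\Gamma n,\qquad \frac{J_n(i)}{\beta_1+\dots+\beta_n}\longrightarrow\rho .
\]
In particular, $\log\beta_n\sim\sqrt{2\Gamma n}$ for MMV and SMMV preferences.
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:growth}.
\end{proof}

Thus the self with $k$ periods to go adds about $\rho\beta_k$ to the value, on average over regimes.
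She could always stay out of the market, but her trading may still harm her predecessors. So the sign of $\rho$ is not obvious.

\begin{proposition}\label{prop:sign}
\begin{itemize}
\item[(i)] If $\zeta=0$, then $\rho>0$. In particular, $\log J_n(i)\sim\sqrt{2\Gamma n}$ for MMV preferences.
\item[(ii)] For every $\zeta\in(0,1)$, there is a market with one stock and two regimes, satisfying Assumption~\ref{ass:market} and (I), in which $\rho<0$. In this market $J_n(i)\to-\infty$.
\item[(iii)] Consider the markets satisfying Assumption~\ref{ass:market} with $Y_t=\mu(\xi_{t-1})$, so that returns are conditionally Gaussian. Then $\rho>0$ in all of them if and only if $\zeta\le1/2$.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix~\ref{pf:sign}.
\end{proof}

\section{Continuous-time solution for constant parameters}\label{sec:ct}

In this section $\psi(z)=\max(\zeta,\theta z)$, with constant $\zeta\in[0,1)$.
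The $d$ stocks follow a jump-diffusion with constant parameters and an invertible volatility matrix.
After multiplying by the inverse of that matrix, we may write the cumulative excess return as
\[
dR_t=\vartheta\,dt+dW_t+\int z\,\tilde N(dt,dz),\qquad \vartheta\ne0 .
\]
Here $W$ is a Brownian motion, and $\tilde N$ is an independent compensated Poisson random measure with finite L\'evy measure $\nu$.
We assume that
\begin{equation}\label{eq:jump}
\nu\text{ is concentrated on }\{|z|\le\bar z\},\qquad |\vartheta|\,\bar z<1-\zeta .
\end{equation}

Let $\pi:[0,\infty)\to\R^d$ be a continuous deterministic function of the time to maturity.
The gain over the last $\tau$ units of time is independent of the past and has the law of $G_\tau=\int_0^\tau\pi_s\cdot dR_s$.
Following \citet[Definitions 2.2 and 2.3]{WCL}, we call $\pi$ an ONEC if, for all $\tau>0$ and $\eta\in\R^d$,
\[
\limsup_{\epsilon\downarrow0}\frac1\epsilon\Big(V\Big(G_{\tau-\epsilon}+\int_{\tau-\epsilon}^\tau(\pi_s+\eta)\cdot dR_s\Big)-V(G_\tau)\Big)\le0 .
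\]
We call it a CNEC if the same holds with $\eta$ in place of $\pi_s+\eta$.

Let $U_\tau(y)=\E[\psi(y-G_\tau)]$, and let $\lambda_\tau$ solve $U_\tau(\lambda_\tau)=1$. Define
\begin{align*}
\kappa(w)&=-w\cdot\vartheta+\tfrac12|w|^2+\int(e^{-w\cdot z}-1+w\cdot z)\,\nu(dz),\\
w^*&=\argmax_w\{\zeta\,w\cdot\vartheta-(1-\zeta)\kappa(w)\}.
\end{align*}
Note that $w^*\ne0$. Let $I$ and $\Gamma$ be given by \eqref{eq:Gamma} with $\phi(\gamma)=\kappa(\gamma w^*)$.

\begin{theorem}\label{thm:ct}
Assume \eqref{eq:jump}. A continuous deterministic $\pi$ is an ONEC if and only if it is a CNEC, and this holds if and only if
\begin{equation}\label{eq:ct}
U_\tau'(\lambda_\tau)\pi_\tau+\int z\big(1-U_\tau(\lambda_\tau-\pi_\tau\cdot z)\big)\,\nu(dz)=\vartheta,\qquad\tau\ge0 .
\end{equation}
Equation \eqref{eq:ct} has exactly one continuous solution on $[0,\infty)$. As $\tau\to\infty$,
\[
\frac{\pi_\tau}{|\pi_\tau|}\longrightarrow\frac{w^*}{|w^*|},\qquad \log|\pi_\tau|\sim\sqrt{2\Gamma\tau}.
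\]
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:ct}.
\end{proof}

For $\zeta=0$, the vector $w^*$ is the exponential utility portfolio. The associated Esscher transform is the minimal entropy martingale measure \citep{FM}.

\section{Examples}\label{sec:examples}

\emph{The Black--Scholes market.}
Let $\nu=0$ in Section~\ref{sec:ct}.
Then $w^*=\vartheta/(1-\zeta)$ and $I(\gamma)=\gamma^2|w^*|^2/2$, so that
\[
\log|\pi_\tau|\sim\frac{|\vartheta|}{1-\zeta}\sqrt{\frac\tau2}.
\]
This is the growth rate of the factor in \citet[Theorem 5.1]{WCL} when their parameters are constant.

\emph{Rotation away from the mean-variance fund.}
Take $\zeta=0$, $d=2$ and $\vartheta_1,\vartheta_2>0$.
Let only the second stock jump, by $-\bar z<0$ at rate $\iota>0$, where $|\vartheta|\bar z<1$.
The tangency portfolio is $w^{MV}=(\vartheta_1,\vartheta_2/(1+\iota\bar z^2))$.
The MV equilibrium holds $w^{MV}/\theta$ at all horizons.
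The precommitted MV and MMV investors also hold multiples of $w^{MV}$ \citep[Theorems 2.17 and 2.20]{CRS}.
By \eqref{eq:ct}, the MMV equilibrium satisfies $\pi_0=w^{MV}/\theta$ as well.
Its limiting direction, however, is given by
\[
w_1^*=\vartheta_1,\qquad w_2^*+\iota\bar z\,(e^{\bar zw_2^*}-1)=\vartheta_2 ,
\]
so that $w_2^*<w_2^{MV}$.
Of these four investors, only the MMV investor without commitment leaves the tangency portfolio.

\emph{Comparison of values.}
In the discrete-time model under (I), let $\Sigma_i$ be the covariance matrix of $R_1$ under $\PP^i$.
Backward induction gives the MV equilibrium position $\Sigma_i^{-1}\mu(i)/\theta$.
Its MV value is $(\E^i[K_n]-\Var^i[K_n])/(2\theta)$, where $K_n=\sum_{t<n}\mu(\xi_t)\cdot\Sigma_{\xi_t}^{-1}\mu(\xi_t)$.
This is $O(n)$. It tends to $-\infty$ if, for instance, two regimes with different squared Sharpe ratios switch with the same small probability.
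In the same markets, the MMV equilibrium value tends to $+\infty$ faster than any power of $n$.

\section{Concluding remark}\label{sec:conclusion}

In the markets considered here, an MMV investor who cannot commit selects the exponential utility portfolio at long horizons, up to scale.
In the discrete-time model, a large class of other monotone preferences gives the same limit.
A strictly positive lower bound on marginal utility changes the limit and preserves the conflict between selves.

Several cases remain open.
For $\zeta>0$ without (I), our proof still gives $h_{n+1}=\hat\T h_n+o(1)$, but we do not know whether this recursion converges.
We do not treat heavy-tailed returns or unbounded factors.
In continuous time, we do not treat random parameters, and uniqueness is proved only among continuous deterministic strategies.
We give no rate of convergence.

\appendix

\section{Proof of lemmas and theorems}

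\subsection{Proof of Proposition~\ref{prop:eq}}\label{pf:eq}

The objective in \eqref{eq:rec} is finite, concave and continuously differentiable.
Consider its derivative along the ray through $(\lambda,\eta)\ne0$.
If $\lambda-\eta\cdot R_1>0$ with positive probability, this derivative tends to $-\infty$, because $\psi(+\infty)=\infty$.
Otherwise $\eta=0$ and $\lambda<0$, and it tends to $(1-\zeta)\lambda<0$.
So a maximizer exists, and it satisfies \eqref{eq:foc}.

Let $\Delta$ and $\Delta'$ be the arguments of $\ell$ at two maximizers.
Then $\ell$ is a.s.\ affine between them, so $\psi(\Delta)=\psi(\Delta')$ a.s.
Hence $\Delta=\Delta'$ on $\{\psi(\Delta)>\zeta\}$, which has positive probability by \eqref{eq:foc}.
Since $R_1$ has a density, the two maximizers agree.

Suppose that the last $n$ positions of an equilibrium of either type have been identified.
They do not depend on earlier actions, and $V(x+X)=x+V(X)$.
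So the preceding self faces exactly problem \eqref{eq:rec}.
Backward induction gives both existence and uniqueness.

\subsection{Proof of Theorem~\ref{thm:tail}}\label{pf:tail}

We need two lemmas.
For the first, let $w_1,\dots,w_n:E\to\R^d$ be arbitrary maps indexed by calendar time.
Put $b_0=0$, $b_t=\|w_t\|$, $N=\sum_tb_t^2$ and $s_t(i)=|\sigma(i)^\top w_t(i)|^2$. Define
\[
G=\sum_tw_t(\xi_{t-1})\cdot R_t,\qquad M=\sum_tw_t(\xi_{t-1})\cdot Y_t,\qquad S=\sum_ts_t(\xi_{t-1})\le CN .
\]
Let $\mathcal G$ be generated by all the $\xi_t$ and $Y_t$.
Given $\mathcal G$, the variable $G$ is normal with mean $M$ and variance $S$.
Let $\tilde\PP$ be the probability proportional to $e^{-G}\PP$.
On $\mathcal G$ it is proportional to $e^{-M+S/2}\PP$.
Under $\tilde\PP$, given $\mathcal G$, the variable $G$ is normal with mean $M-S$ and variance $S$.

\begin{lemma}\label{lem:tilt}
The following hold with constants independent of $n$ and $(w_t)$.
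\begin{itemize}
\item[(a)] $\tilde\E[S]\ge cN$ and $\tilde\PP(S<cN)\le e^{-cN}$.
\item[(b)] For every $K\ge1$, we have $\tilde\E|G-\tilde\E G|\le CN/K+C_K\sqrt N$. If $\max_tb_t\le K$, then the variance of $G$ under $\tilde\PP$ is at most $C_KN$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\alpha\in[\frac14,\frac12]$, let $\PP_\alpha$ be proportional to $e^{-M+\alpha S}\PP$ on $\mathcal G$.
Under $\PP_\alpha$, the law of $(\xi_0,\dots,\xi_n)$ is proportional to $\prod_te^{\alpha s_t(\xi_{t-1})}B_t(\xi_{t-1},\xi_t)$, where
\[
B_t(i,j)=\E^i[e^{-w_t(i)\cdot Y_1};\xi_1=j]\in[ce^{-Cb_t},e^{Cb_t}].
\]
Let $j^*$ maximize $s_t$, and put $s_t^*=s_t(j^*)\ge cb_t^2$.
Condition on all states except $\xi_{t-1}$.
The ratio of the conditional probabilities of $j$ and $j^*$ is at most $C\exp\big(C(b_{t-1}+b_t)-(s_t^*-s_t(j))/4\big)$.
Therefore
\begin{equation}\label{eq:site}
\PP_\alpha(\xi_{t-1}=j^*)\ge ce^{-C(b_{t-1}+b_t)},\qquad \E_\alpha[s_t^*-s_t(\xi_{t-1})]\le C(1+b_{t-1}+b_t).
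\end{equation}

(a) Suppose that $b_{t-1}\le2b_t$. Then \eqref{eq:site} gives
\[
\E_\alpha[s_t(\xi_{t-1})]\ge\max\{cb_t^2e^{-Cb_t},\,cb_t^2-C(1+b_t)\}\ge c'b_t^2 .
\]
The remaining indices contribute at most $N/4$ to $N$.
So $\E_\alpha[S]\ge cN$ for all $\alpha\in[\frac14,\frac12]$.
Consequently $\log\tilde\E[e^{-S/4}]=-\int_{1/4}^{1/2}\E_\alpha[S]\,d\alpha\le-cN/4$.
Markov's inequality gives (a), with a smaller $c$.

(b) Write $M-S=\sum_tf_t$, where $f_t=w_t(\xi_{t-1})\cdot Y_t-s_t(\xi_{t-1})$.
Let $\mathcal B=\{t:b_t>K\}$.
For $t\in\mathcal B$, either $b_{t-1}\le b_t$ or $t-1\in\mathcal B$.
Hence \eqref{eq:site} gives
\[
\tilde\E\Big|\sum_{t\in\mathcal B}(f_t+s_t^*)\Big|\le C\sum_{t\in\mathcal B}b_t\le CN/K .
\]
For $t\notin\mathcal B$ we have $|f_t|\le C_Kb_t$.
Under $\tilde\PP$, the law of $(\xi_t,Y_t)$ given the past depends only on $t$ and $\xi_{t-1}$.
The transition probability from $i$ to $j$ is proportional in $j$ to $B_t(i,j)m_t(j)$, for some positive vector $m_t$.
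For $t\notin\mathcal B$ it is therefore at least $c_Km_t(j)/\sum_lm_t(l)$.
Each such step contracts the oscillation of functions on $E$ by the factor $1-c_K$, and the other steps do not increase it.
Thus, for $s<t$ outside $\mathcal B$, the covariance of $f_s$ and $f_t$ under $\tilde\PP$ is bounded in absolute value by
\[
C_Kb_sb_t(1-c_K)^{\#\{u\notin\mathcal B\,:\,s<u<t\}} .
\]
Using $2b_sb_t\le b_s^2+b_t^2$, we see that $\sum_{t\notin\mathcal B}f_t$ has variance at most $C_KN$.
Finally, $G-(M-S)$ is centered and has variance $\tilde\E[S]\le CN$. Both assertions follow.
\end{proof}

The second lemma is the gradient estimate of \citet{Hamilton} for the heat equation on the line. We include its short proof.

\begin{lemma}\label{lem:heat}
Let $g(u)=\E[k(u+\sqrt s\,\varepsilon)]>0$, where $0\le k\le1$ and $\varepsilon$ is standard normal.
Put $\delta=\sqrt{2s^{-1}\log(1/g(0))}$. Then
\[
e^{-\delta|u|-u^2/(2s)}\le g(u)/g(0)\le e^{\delta|u|}.
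\]
In particular, $|g(u)/g(0)-1|\le C(\delta+1/s)e^{|u|}$ if $\delta\le1/2$.
\end{lemma}

\begin{proof}
The number $m=\sqrt s\,g'(u)/g(u)$ is the mean of $\varepsilon$ under a probability whose density is at most $1/g(u)$.
Jensen's inequality gives $e^{m^2}\le\E[e^{m\varepsilon}]/g(u)$, that is, $m^2\le2\log(1/g(u))$.
So $\sqrt{\log(1/g)}$ is Lipschitz with constant $(2s)^{-1/2}$. Squaring gives the bounds.
\end{proof}

We now prove the theorem.
From here on $G=G_n$ and $v=v_n$. Put $\chi=\psi-\zeta$ and
\[
\Lambda(a)=\log\E[e^{-aG}],\qquad y(a)=-\Lambda'(a),\qquad H_n(a)=a\Lambda'(a)-\Lambda(a)=\int_0^at\Lambda''(t)\,dt .
\]

\emph{Step 1: preliminary bounds.}
Lemma~\ref{lem:tilt}, applied to the positions $a\pi_k$ with $a>0$, gives
\begin{equation}\label{eq:Lambda}
\Lambda''(a)\ge cv,\qquad\text{and}\qquad \Lambda''(a)\le C_Kv\quad\text{if }a\max_{k\le n}\|\pi_k\|\le K .
\end{equation}
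In this step, let $M$, $S$ and $b_t$ refer to the unscaled positions.
Since $\mathsf P$ is positive, the increments of the Doob martingale of $M$ under $\PP$ are bounded by $C\sum_{u\ge t}q^{u-t}b_u$.
The squares of these bounds sum to at most $Cv$.
So $\Var[M]\le Cv$, and the Azuma--Hoeffding bound together with $S\le Cv$ gives
\begin{equation}\label{eq:subg}
0\le\Lambda(a)+a\E[G]\le Ca^2v,\qquad a\in\R .
\end{equation}
By convexity, $H_n(a)\le\Lambda(2a)+2a\E[G]$. Hence $H_n(a)\asymp a^2v$ for $a>0$.

Also $\E[S]\ge cv$ and $S\le Cv$.
So, with probability bounded below, both $S\ge cv/2$ and $|M-\E[G]|\le C\sqrt v$ hold.
Conditional normality then gives $\PP(G\le\E[G]-L\sqrt v)\ge c_L$ for every $L\ge0$. Therefore
\begin{equation}\label{eq:anti}
\E[\chi(\E[G]-L\sqrt v-G)]\ge c_{L+1}\,\chi(\sqrt v)\longrightarrow\infty .
\end{equation}

\emph{Step 2: choice of the scale.}
On $[0,\infty)$, the function $y$ decreases continuously from $\E[G]$ to $-\infty$.
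By \eqref{eq:anti}, for large $n$ there is $a_n>0$ with
\begin{equation}\label{eq:level}
\E[\chi(y(a_n)-G)]=1-\zeta .
\end{equation}
Set $y_n=y(a_n)$, $\beta_n=1/a_n$ and $N=a_n^2v$.

Suppose that $N$ is bounded along a subsequence.
Then \eqref{eq:Lambda} gives $y_n\ge\E[G]-L\sqrt v$ for some fixed $L$, and \eqref{eq:anti} contradicts \eqref{eq:level}.
So $N\to\infty$.

Suppose next that $a_n\ge\epsilon>0$ along a subsequence.
We have $\chi(z)\le(1-\zeta)/2+C_\epsilon e^{\epsilon z}$, while
\[
\E[e^{\epsilon(y_n-G)}]\le\E[e^{\epsilon(y(\epsilon)-G)}]=e^{-H_n(\epsilon)}\longrightarrow0 .
\]
This also contradicts \eqref{eq:level}. So $\beta_n\to\infty$.

\emph{Step 3: tilting.}
Let $\tilde\PP$ and $S$ now refer to the positions $a_n\pi_k$.
Put $\Delta=(y_n-G)/\beta_n$ and $H=H_n(a_n)$.
Then $\tilde\E[\Delta]=0$ and $d\PP/d\tilde\PP=e^{-H-\Delta}$.
By the doubling condition, there is $C_0$ such that, for large $n$,
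\[
k(u):=1_{\{u\ge-1\}}\frac{e^{-u}\chi(\beta_nu)}{C_0\,\chi(\beta_n)}\le\frac12 .
\]
Also $k\ge c$ on $[1,2]$.
Put $g_j(u)=\tilde\E[k(u+\Delta);\xi_0=j]$ and $g=\sum_jg_j$. Then, uniformly in $u$,
\begin{equation}\label{eq:repr}
\E[\chi(y_n+\beta_nu-G);\xi_0=j]=C_0\,\chi(\beta_n)e^{-H}e^ug_j(u)+O(\chi(-\beta_n)),
\end{equation}
and the last term tends to zero.

Since $K$ is arbitrary in Lemma~\ref{lem:tilt}(b), we have $\tilde\E|\Delta|=o(N)$.
Given $\mathcal G$, the variable $\Delta$ is normal with variance $S$.
With $\tilde\PP$-probability at least $1/2$, its conditional mean is $o(N)$ and $cN\le S\le CN$.
Hence
\[
\tfrac12\ge g(0)\ge c\,\tilde\PP(1\le\Delta\le2)\ge e^{-o(N)} .
\]

With $c$ from Lemma~\ref{lem:tilt}(a), define
\[
\hat g_j(u)=\tilde\E[k(u+\Delta);\xi_0=j,\ S\ge cN]+g(0)/N .
\]
Then $|\hat g_j-g_j|\le e^{-cN}+g(0)/N=o(g(0))$, and $\hat g_j(0)\ge e^{-o(N)}$.
Moreover, $\hat g_j$ is the convolution of a $[0,1]$-valued function with the centered normal law of variance $cN$.
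So Lemma~\ref{lem:heat} applies with $s=cN\to\infty$ and $\delta\to0$. It yields
\[
|g_j(u)-g_j(0)|\le o(1)\,g(0)e^{|u|}\qquad\text{uniformly in }u .
\]
By \eqref{eq:level} and \eqref{eq:repr}, $C_0\chi(\beta_n)e^{-H}g(0)\to1-\zeta$.
Thus \eqref{eq:tail} holds with $h_n(j)=|E|\,g_j(0)/g(0)$.

Taking logarithms in the last limit and using $H\asymp N$, we also obtain, for later use,
\begin{equation}\label{eq:entropy}
\log\psi(\beta_n)\sim H_n(1/\beta_n)\asymp v_n/\beta_n^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:ergodic}}\label{pf:ergodic}

The Hessian of $\log\E^i[e^{-w\cdot R_1}h(\xi_1)]$ in $w$ is at least $\sigma(i)\sigma(i)^\top$.
Its gradient at $0$ is bounded uniformly in $h$, because $Y_1$ is bounded.
So $w^h$ exists, is unique, and is bounded and continuous in $h$.
In particular $c\le\T h\le C$ on $\mathcal S$.
Brouwer's theorem, applied to $\hat\T$, gives an eigenpair $(r,h^*)$ with $h^*>0$.

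If $w^*\equiv0$, then $h^*$ is a positive eigenvector of $\mathsf P$, and hence constant.
The first-order condition in \eqref{eq:T} then gives $\mu\equiv0$, which is excluded.

In both cases of the lemma, $\T h(i)$ is the minimum of a fixed family of linear forms in $h$ with coefficients in $[c,C]$.
For $\zeta=0$ the family is indexed by a ball of vectors $w$.
Under (I), $w^h$ does not depend on $h$, and the family has one member.
Suppose that $\alpha h^*\le h\le\alpha'h^*$ with $\alpha\ge0$. Using the form that is optimal for $h$ in the first inequality, and the one that is optimal for $h^*$ in the second, we get
\[
\alpha rh^*(i)+c\sum_j(h-\alpha h^*)(j)\le\T h(i)\le\alpha'rh^*(i)-c\sum_j(\alpha'h^*-h)(j).
\]
So the values of $\T h/(rh^*)$ lie in a subinterval of $[\alpha,\alpha']$ of length at most $q(\alpha'-\alpha)$.
For $h\in\mathcal S$ and $L\ge1$, the function $\T^Lh/(r^Lh^*)$ is therefore at least $c$ and has oscillation at most $Cq^L$.
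This proves the uniform convergence, and hence uniqueness.

\subsection{Proof of Theorem~\ref{thm:turnpike}}\label{pf:turnpike}

\emph{Step 1: $v_n\to\infty$.}
Suppose that $v_n$ is bounded, so that $\|\pi_n\|\to0$. Fix $i$.
By \eqref{eq:subg}, all moments of $G_n-\E[G_n]$ are bounded under $\PP^i$.
Since $\psi(-\infty)<1<\psi(+\infty)$, the first equation in \eqref{eq:foc} shows that $\lambda_n(i)-\E[G_n]$ is bounded.

Fix $L\ge1$.
Then $G_n-G_{n-L}^{(L)}\to0$ in every $\mathbb L^p$.
As $\psi$ is continuous with polynomial growth, replacing $G_n$ by $G_{n-L}^{(L)}$ in \eqref{eq:foc} causes an error $o(1)$.
Put $f_n(j)=\E^j[\psi(\lambda_n(i)-G_{n-L})]\ge0$. We obtain
\[
\E^i[f_n(\xi_L)]\to1,\qquad \E^i[R_1f_n(\xi_L)]\to0 .
\]
The first limit gives $f_n\le C$ for large $n$.
So the covariance of $R_1$ and $f_n(\xi_L)$ has norm at most $Cq^L$, and hence $|\mu(i)|\le Cq^L$.
Since $i$ and $L$ are arbitrary, this contradicts Assumption~\ref{ass:market}.

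Theorem~\ref{thm:tail} therefore applies. We take $\beta_n$ from its proof, and put $\beta_n=1$ for the finitely many $n$ where it is undefined.

\emph{Step 2: the induced preference.}
Let $D_j^n(y)=\E^j[\ell(y-G_n)]$. Define
\begin{align*}
d_j^n(u)&=\beta_n^{-1}\big(D_j^n(y_n+\beta_nu)-D_j^n(y_n)\big)+(1-\zeta)(h_n(j)-1),\\
m_n(j)&=y_n-D_j^n(y_n)+\beta_n(1-\zeta)(h_n(j)-1).
\end{align*}
Integrating \eqref{eq:tail} gives
\begin{equation}\label{eq:d}
\big|d_j^n(u)-\zeta u-(1-\zeta)(h_n(j)e^u-1)\big|\le\delta_ne^{2|u|}.
\end{equation}
For $\F_L$-measurable $X$ with moments of all orders, the substitution $\lambda=y_n+\beta_nl$ gives
\begin{equation}\label{eq:induced}
V^i(\beta_nX+G_n^{(L)})=\E^i[m_n(\xi_L)]+\beta_n\sup_l\big\{l-\E^i[d^n_{\xi_L}(l-X)]\big\}.
\end{equation}
Suppose that, along a subsequence, $h_n\to h$ and $X_n\to X$ a.s., with $\E^i[e^{3|X_n|}]$ bounded.
By \eqref{eq:d}, the expression in braces, evaluated at $X_n$, converges to
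\begin{equation}\label{eq:limit}
(1-\zeta)l+\zeta\E^i[X]-(1-\zeta)\big(e^l\,\E^i[e^{-X}h(\xi_L)]-1\big).
\end{equation}
If $L\ge1$ or $h>0$, this function has the unique maximizer $l=-\log\E^i[e^{-X}h(\xi_L)]$.

\emph{Step 3: the recursion for $h_n$.}
Take $L=1$ and $X=w\cdot R_1$.
As a function of $(l,w)$, the limit \eqref{eq:limit} has the unique maximizer $(-\log\T h(i),w^h(i))$.
By (F) and compactness of $\mathcal S$,
\begin{equation}\label{eq:step}
\frac{\pi_{n+1}(i)}{\beta_n}=w^{h_n}(i)+o(1),\qquad \frac{\lambda_{n+1}(i)-y_n}{\beta_n}=-\log\T h_n(i)+o(1).
\end{equation}
Now condition on $\F_1$ and use \eqref{eq:tail}. Locally uniformly in $u$,
\begin{equation}\label{eq:next}
\E^i[\chi(y_n+\beta_nu-G_{n+1})]=(1-\zeta)\,\T h_n(i)\,e^u+o(1).
\end{equation}
Put $r_n=\langle\T h_n\rangle\in[c,C]$ and $F_n(y)=\E[\chi(y-G_{n+1})]/(1-\zeta)$.
By \eqref{eq:next}, $F_n(y_n+\beta_nu)=r_ne^u+o(1)$.
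By \eqref{eq:tail} at $n+1$, $F_n(y_{n+1}+\beta_{n+1}u)=e^u+o(1)$.
Since $F_n$ is nondecreasing, for each fixed $u$ we must have
\begin{equation}\label{eq:affine}
\frac{y_{n+1}+\beta_{n+1}u-y_n}{\beta_n}=u-\log r_n+o(1).
\end{equation}
The cases $u=0$ and $u=1$ give $\beta_{n+1}/\beta_n\to1$.
Evaluating \eqref{eq:next} at $u=(y_{n+1}-y_n)/\beta_n$ gives $h_{n+1}=\hat\T h_n+o(1)$.

By uniform continuity, $h_{n+L}=\hat\T^Lh_n+o(1)$ for each $L$.
Lemma~\ref{lem:ergodic} now yields $h_n\to h^*$, and \eqref{eq:step} yields $\pi_n/\beta_n\to w^*$.

\emph{Step 4: the pricing density.}
Write $G_{n+L}=\beta_nX_n+G_n^{(L)}$.
Then $X_n\to X_L^*$ a.s., and every exponential moment of $|X_n|$ is bounded in $n$.
By \eqref{eq:step} and \eqref{eq:affine}, $(\lambda_{n+L}(i)-y_n)/\beta_n\to-\log(r^Lh^*(i))$.
Applying \eqref{eq:tail} with $j=\xi_L$ and $u=(\lambda_{n+L}(i)-y_n)/\beta_n-X_n$ proves \eqref{eq:kernel}.

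\subsection{Proof of Theorem~\ref{thm:commit}}\label{pf:commit}

For $\F_L$-measurable $X$, put $\mathcal V^i_L(X)=\zeta\E^i[X]-(1-\zeta)\log\E^i[e^{-X}h^*(\xi_L)]$.
This is the maximum of \eqref{eq:limit} for $h=h^*$.
By \eqref{eq:induced} and (F), for every $L\ge0$,
\begin{equation}\label{eq:J}
J_{n+L}(i)=\E^i[m_n(\xi_L)]+\beta_n\big(\mathcal V_L^i(X_L^*)+o(1)\big).
\end{equation}

Let $\zeta=0$, so that $\mathcal V_L^i(X_L^*)=-\log(r^Lh^*(i))$.
Define convex functions by
\[
d^{n,0}=d^n,\qquad d_i^{n,k+1}(u)=\inf_w\E^i[d^{n,k}_{\xi_1}(u-w\cdot R_1)].
\]
We claim that $d_i^{n,k}(u)\to r^kh^*(i)e^u-1$, and that $|d_i^{n,k}(u)|\le C_ke^{2|u|}$ for large $n$.
For $k=0$ this is \eqref{eq:d}.
If it holds for $k$, then dominated convergence and (F) give the convergence for $k+1$.
The upper bound follows by taking $w=0$.
The lower bound follows from the convexity inequality $d(u)\ge2d(0)-d(-u)$.
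The same two inequalities show that $d^{n,k}$ has polynomial growth for each large $n$.

Let $X$ be the gain of any admissible strategy over the first $L$ periods.
Successive conditioning gives $\E^i[d^n_{\xi_L}(l-X)]\ge d_i^{n,L}(l)$. Hence, by \eqref{eq:induced},
\[
J^L_{n+L}(i)\le\E^i[m_n(\xi_L)]+\beta_n\sup_l\{l-d_i^{n,L}(l)\}.
\]
By (F), the supremum tends to $-\log(r^Lh^*(i))$. Comparison with \eqref{eq:J} proves the first assertion.

Now let $\zeta>0$, assume (I), and let $\mu(i)\ne0$.
The first-order condition for $w^*$ is
\[
\zeta\mu(j)+(1-\zeta)\E^j[Z_1R_1]=0,\qquad j\in E .
\]
Under (I) it forces $w^*(i)\ne0$, so $Z_1$ has no atoms under $\PP^i$.
Take $\eta=\mu(\xi_1)\operatorname{sgn}(1-Z_1)$.
The derivative of $\mathcal V_2^i(X_2^*+\epsilon\,\eta\cdot R_2)$ at $\epsilon=0$ equals
\[
\E^i\big[(\zeta+(1-\zeta)Z_2)\,\eta\cdot R_2\big]=\zeta\,\E^i\big[|\mu(\xi_1)|^2\,|1-Z_1|\big]>0 .
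\]
So some strategy with bounded positions has a gain $X$ with $\mathcal V_2^i(X)>\mathcal V_2^i(X_2^*)$.
Inserting it in \eqref{eq:induced} and comparing with \eqref{eq:J} proves the second assertion.

\subsection{Proof of Theorem~\ref{thm:growth}}\label{pf:growth}

\emph{Step 1: preliminary bounds.}
By \eqref{eq:entropy}, $v_n\asymp\beta_n^2\log\psi(\beta_n)$ for large $n$.
Since $v_n$ and $\psi$ are nondecreasing, there is $K$ such that
\begin{equation}\label{eq:quasi}
\gamma_k:=\beta_k/\beta_n\le K\qquad\text{for all }k\le n .
\end{equation}
Also $\sum_{k\le n}\gamma_k^2\to\infty$, because $\beta_{n+1}/\beta_n\to1$.

The function $\phi$ is smooth, and so is the Perron eigenvector $h^\gamma\in\mathcal S$ of $A(\gamma w^*)$. We have $\phi(0)=0$ and $h^0=1$.
Moreover, $\phi$ is the limit of $\Lambda/n$ for the constant strategy $\pi_k=w^*$.
So \eqref{eq:Lambda} gives $\phi''\ge c$ on $[0,\infty)$.
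On bounded subsets of $(0,\infty)$ we therefore have
\begin{equation}\label{eq:I}
I'(\gamma)=\gamma\phi''(\gamma)\asymp\gamma,\qquad I(\gamma)\asymp\gamma^2 .
\end{equation}
In particular, $0<\Gamma<\infty$.

\emph{Step 2: an entropy balance.} We show that
\begin{equation}\label{eq:balance}
\log\psi(\beta_n)\sim\sum_{k\le n}I(\beta_k/\beta_n).
\end{equation}
Below, $\epsilon_k$ denotes null sequences that do not depend on $n$.
Put $w_k=\pi_k/\beta_n$, so that $\|w_k-\gamma_kw^*\|\le\epsilon_k\gamma_k$.
Let $M_k(i)=\E^i[e^{-G_k/\beta_n}]$. Then $M_0=1$ and $M_k=A(w_k)M_{k-1}$.

Let $\mathsf d(f,g)$ be the oscillation of $\log(f/g)$.
Matrices with entries in $[c,C]$ contract $\mathsf d$ by a factor $q<1$ \citep{Birkhoff}.
By \eqref{eq:quasi}, this applies to all matrices considered here.
Since $|\gamma_k-\gamma_{k-1}|\le\epsilon_k\gamma_k$, the numbers $x_k=\mathsf d(M_k,h^{\gamma_k})/\gamma_k$ satisfy
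\[
x_1\le C,\qquad x_k\le q\,\frac{\beta_{k-1}}{\beta_k}\,x_{k-1}+\epsilon_k .
\]
So $x_k$ is bounded by a null sequence independent of $n$. Hence $\mathsf d(M_{k-1},h^{\gamma_k})\le\epsilon_k\gamma_k$.

Let $\mathcal I_i(w,f)$ be the relative entropy, with respect to $\PP^i$, of the probability proportional to $e^{-w(i)\cdot R_1+f(\xi_1)}\PP^i$.
It is smooth, is unchanged by adding a constant to $f$, and vanishes at $(0,0)$ together with its gradient.
Consequently,
\begin{equation}\label{eq:local}
\mathcal I_i(w_k,\log M_{k-1})=\mathcal I_i(\gamma_kw^*,\log h^{\gamma_k})+O(\epsilon_k\gamma_k^2),
\end{equation}
and both entropies are $O(\gamma_k^2)$.

Let $\varpi^\gamma$ be the invariant distribution of the stochastic matrix $\Pi^\gamma_{ij}=e^{-\phi(\gamma)}A_{ij}(\gamma w^*)h^\gamma(j)/h^\gamma(i)$.
Differentiating the eigenvalue equation shows that $\phi'(\gamma)$ is the stationary mean of $-w^*(\xi_0)\cdot R_1$ under the corresponding tilted law.
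The terms involving $\log h^\gamma$ cancel in stationarity, so
\[
\sum_i\varpi_i^\gamma\,\mathcal I_i(\gamma w^*,\log h^\gamma)=I(\gamma).
\]

Now $H_n(1/\beta_n)$ is the relative entropy, with respect to $\PP$, of the probability $\tilde\PP$ proportional to $e^{-G_n/\beta_n}\PP$.
By the chain rule,
\[
H_n(1/\beta_n)=O(1)+\sum_{k\le n}\tilde\E\big[\mathcal I_{\xi_{n-k}}(w_k,\log M_{k-1})\big],
\]
where the first term comes from the initial state.
Fix $L$, and let $k\le n-L$.
Under $\tilde\PP$, the $L$ transition matrices leading to $\xi_{n-k}$ differ from $\Pi^{\gamma_k}$ by a quantity that tends to zero as $k\to\infty$, uniformly in $n$.
So the law of $\xi_{n-k}$ is within $Cq^L+\epsilon_{k,L}$ of $\varpi^{\gamma_k}$, where $\epsilon_{k,L}\to0$ as $k\to\infty$.
Together with \eqref{eq:local}, this gives
\[
\Big|H_n(1/\beta_n)-\sum_{k\le n}I(\gamma_k)\Big|\le C_L+C\sum_{k\le n}(q^L+\epsilon_{k,L}+\epsilon_k)\gamma_k^2 .
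\]
Divide by $\sum_k\gamma_k^2$, let $n\to\infty$, and then let $L\to\infty$.
In view of \eqref{eq:entropy} and \eqref{eq:I}, this proves \eqref{eq:balance}.

\emph{Step 3: solving the balance.}
Let $m=m(n)\le n$ be an index at which $\max_{k\le n}\beta_k$ is attained, so that $m\to\infty$.
Fix $\epsilon\in(0,1)$, and suppose that $\beta_m\ge(1+\epsilon)\beta_n$ infinitely often.
For these $n$, \eqref{eq:I} gives
\[
\sum_{k\le n}I(\beta_k/\beta_n)\ge(1+c\epsilon)\sum_{k\le m}I(\beta_k/\beta_m).
\]
This contradicts \eqref{eq:balance}, since $\psi(\beta_n)\le\psi(\beta_m)$.
So $\beta_n$ is asymptotic to its running maximum.
By \eqref{eq:I} and the doubling condition, \eqref{eq:balance} remains true for the running maximum.
We may therefore assume in this step that $\beta_n$ is nondecreasing.

Since $\beta_{n+1}/\beta_n\to1$, we then have $\sum_{\beta_k\le z}I(\beta_k/z)\sim\log\psi(z)$ as $z\to\infty$.
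Integrating with respect to $dz/z$ gives
\[
\int_1^{\beta_n}\log^+\psi(z)\,\frac{dz}z\sim\sum_{k\le n}\int_{\gamma_k}^1\frac{I(\gamma)}\gamma\,d\gamma=\Gamma n-O\Big(\sum_{k\le n}\gamma_k^2\Big).
\]
The last sum is $O(\log\psi(\beta_n))=O(\log\beta_n)=o(n)$.
Replacing $\beta_n$ by an equivalent sequence also changes the integral by $o(n)$. This proves the first assertion.

\emph{Step 4: the value.}
Using \eqref{eq:J} with $L=0$ and $L=1$, we obtain $J_{n+1}=\mathsf PJ_n+\beta_n(f+o(1))$, where
\[
f=\zeta\,w^*\cdot\mu-(1-\zeta)(\log r+\log h^*-\mathsf P\log h^*).
\]
Here $\sum_i\varpi_if(i)=\rho$, so $\mathsf P^kf=\rho+O(q^k)$.
Iterating and using \eqref{eq:quasi} gives $J_n=(\rho+o(1))\sum_{k\le n}\beta_k+O(\beta_n)$.
Finally, $\beta_n=o(\sum_{k\le n}\beta_k)$, because $\beta_{n+1}/\beta_n\to1$.

\subsection{Proof of Proposition~\ref{prop:sign}}\label{pf:sign}

(i) Comparison with $w=0$ gives $rh^*\le\mathsf Ph^*$.
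The inequality is strict wherever $w^*(i)\ne0$.
Averaging with $\varpi$ gives $r<1$, and so $\rho>0$.
The last assertion follows from Theorem~\ref{thm:growth} and $\beta_n\le\sum_{k\le n}\beta_k\le Kn\beta_n$.

(ii) Put $\kappa_i(w)=\log\E^i[e^{-w\cdot R_1}]$.
Under (I), $w^*(i)$ maximizes $\zeta w\cdot\mu(i)-(1-\zeta)\kappa_i(w)$, and so it does not depend on $\mathsf P$.
Also $r$ is the Perron eigenvalue of the matrix $(e^{\kappa_i(w^*(i))}p_{ij})$.

In regime $1$, let $Y_1$ equal $0$ or $1$ with equal probabilities, and let $\sigma(1)=\sigma$. Then
\[
\kappa_1(w)=\log\frac{1+e^{-w}}2+\frac{\sigma^2w^2}2,\qquad \sigma^2w^*(1)\ge\kappa_1'(w^*(1))=\frac\zeta{2(1-\zeta)} .
\]
Hence $\kappa_1(w^*(1))\ge\log4$ if $\sigma$ is small. Fix such a $\sigma$.
In regime $2$, let $Y_1=0$ and $\sigma(2)=1$.
Take $p_{11}=1/2$ and $p_{21}=\epsilon$.
Then $r\ge2$ and $\varpi_1\le2\epsilon$. Thus
\[
\rho\le2\epsilon\,w^*(1)\mu(1)-(1-\zeta)\log2,
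\]
which is negative for small $\epsilon$.

(iii) These markets satisfy (I). With $\vartheta_i=|\sigma(i)^{-1}\mu(i)|$, direct calculation gives
\[
w^*(i)\cdot\mu(i)=\frac{\vartheta_i^2}{1-\zeta},\qquad \kappa_i(w^*(i))=\frac{(2\zeta-1)\vartheta_i^2}{2(1-\zeta)^2}.
\]
If $0<\zeta\le1/2$, then $r\le1$ and $\rho>0$. The case $\zeta=0$ is (i).
If $\zeta>1/2$, choose $\vartheta_1$ so large that $\kappa_1(w^*(1))\ge\log4$, and repeat the construction in (ii).

\subsection{Proof of Theorem~\ref{thm:ct}}\label{pf:ct}

Put $v_\tau=\int_0^\tau|\pi_s|^2ds$ and $x_\tau=\lambda_\tau-\zeta/\theta$. We often omit the index $\tau$. Then
\[
\theta\,\E[(x-G)_+]=1-\zeta,\qquad U'(\lambda)=\theta\,\PP(G<x).
\]
The variable $G$ has no atom at $x$: it has a density if $v>0$, and $G=0<x$ if $v=0$.
So $\lambda_\tau$ is continuous in $\tau$, and $(s,y)\mapsto U_s'(y-)$ is continuous at $(\tau,\lambda_\tau)$.
Jensen's inequality gives $x\le\E[G]+1/\theta$. The Cauchy--Schwarz inequality then gives
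\begin{equation}\label{eq:slope}
U'(\lambda)\ge\frac{\theta(1-\zeta)^2}{1+\theta^2\Var[G]}\ge\frac c{1+v}.
\end{equation}

\emph{Step 1: the equilibrium condition.}
Let $D_\tau(y)=\E[\ell(y-G_\tau)]$, and define the strictly concave function
\[
\mathcal H_\tau(\eta)=\eta\cdot\vartheta-\tfrac12U_\tau'(\lambda_\tau)|\eta|^2-\int\big(D_\tau(\lambda_\tau-\eta\cdot z)-D_\tau(\lambda_\tau)+\eta\cdot z\big)\,\nu(dz).
\]
Let $\Delta=\int_{\tau-\epsilon}^\tau\eta_s\cdot dR_s$, with $\eta_s$ continuous and deterministic.
The function $D_{\tau-\epsilon}$ is $C^1$ and piecewise $C^2$, with second derivative in $[0,\theta]$.
For any $y_\epsilon\to\lambda_\tau$, It\^o's formula and the continuity just noted give
\[
\E[D_{\tau-\epsilon}(y_\epsilon-\Delta)]-D_{\tau-\epsilon}(y_\epsilon)=-\epsilon\,\mathcal H_\tau(\eta_\tau)+o(\epsilon).
\]
The maximizers in \eqref{eq:V} for $G_{\tau-\epsilon}$ and for $G_{\tau-\epsilon}+\Delta$ both tend to $\lambda_\tau$.
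Using each of them as $y_\epsilon$ gives a lower and an upper bound, and hence
\[
V(G_{\tau-\epsilon}+\Delta)-V(G_{\tau-\epsilon})=\epsilon\,\mathcal H_\tau(\eta_\tau)+o(\epsilon).
\]
So both equilibrium notions say that $\pi_\tau$ maximizes $\mathcal H_\tau$ for all $\tau>0$.
This is \eqref{eq:ct}, which extends to $\tau=0$ by continuity.

\emph{Step 2: local existence and uniqueness.}
Let $\Theta_\tau(\eta)=\vartheta-\nabla\mathcal H_\tau(\eta)$.
This map vanishes at $0$, is Lipschitz with a fixed constant, and is strongly monotone with constant $U'(\lambda)$.
So $\Theta_\tau(\eta)=\vartheta$ has a unique solution $B_\tau[\pi]$. It is continuous in $\tau$ and satisfies
\begin{equation}\label{eq:B}
c_1\le|B_\tau[\pi]|\le|\vartheta|/U'(\lambda)\le C(1+v),
\end{equation}
where $c_1>0$ is a fixed constant.
Equation \eqref{eq:ct} reads $\pi=B[\pi]$.

Take two continuous functions $\pi,\hat\pi$ on $[0,\tau_1]$ whose norms lie in $[c_1,K]$.
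In this step, constants may depend on $\tau_1$ and $K$.
Put $\delta=\|\pi-\hat\pi\|_{L^2(0,\tau)}$.
We claim that $|B_\tau[\pi]-B_\tau[\hat\pi]|\le C\delta$.

Clearly $\|G-\hat G\|_2\le C\delta$, so $|U-\hat U|\le C\delta$.
Convexity and \eqref{eq:slope} then give $|\lambda-\hat\lambda|\le C\delta$.
Since $\nu$ is finite, it remains to compare $U'(\lambda)$ with $\hat U'(\hat\lambda)$.
Let $M$ be the drift and jump part of $G$, and put $s=\sqrt v\asymp\sqrt\tau$ and $\Xi=(x-M)/s$.
Then $U'(\lambda)=\theta\,\E[\Phi(\Xi)]$, where $\Phi$ is the standard normal distribution function.
Interpolate linearly between $(x,M,s)$ and $(\hat x,\hat M,\hat s)$.
Along this path, the derivative of $\E[\Phi(\Xi)]$ is bounded by
\[
C\delta\,\tau^{-1/2}\,\big\|(1+|\Xi|)\Phi'(\Xi)\big\|_2 .
\]
The last norm is always bounded.
For small $\tau$ we have $x\ge(1-\zeta)/(2\theta)$ and $\PP(M>x/2)\le C\tau$, so the norm is at most $C\sqrt\tau$.
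This proves the claim.

By the claim and \eqref{eq:B}, the contraction principle gives a local solution, which can be continued as long as it stays bounded.
Gr\"onwall's inequality gives uniqueness.

\emph{Step 3: an estimate at record times.}
Let $\pi$ be the solution, and put $b=b_\tau=\max_{s\le\tau}|\pi_s|$.
Call $\tau>0$ a record time if $|\pi_\tau|=b$.
Gaussian integration by parts and the Mecke formula for the Poisson measure give, with $\chi=\psi-\zeta$,
\begin{align*}
\E[(\E[G]-G)\chi(y-G)]&=\int_0^\tau\Big(|\pi_s|^2U'(y)+\int(\pi_s\cdot z)\big(U(y)-U(y-\pi_s\cdot z)\big)\nu(dz)\Big)ds\\
&\le Cv\,U'(y+b\bar z).
\end{align*}
Take $y=\lambda-b\bar z$.
At a record time, $U'(\lambda)\le|\vartheta|/b$ by \eqref{eq:B}.
Convexity and \eqref{eq:jump} then give
\[
\E[\chi(y-G)]=U(y)-\zeta\ge1-\zeta-|\vartheta|\bar z>0 .
\]
Also $\chi(y-G)=0$ unless $G<x$. Therefore
\begin{equation}\label{eq:record}
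\E[G]-x\le Cv/b\qquad\text{at record times}.
\end{equation}

The Brownian part of $G$ has variance $v$, and the independent remainder has variance at most $Cv$. Hence
\begin{equation}\label{eq:anti2}
\PP(G<\E[G]-L\sqrt v)\ge c_L\qquad\text{for every }L\ge0 .
\end{equation}
Since $v/b\le\sqrt{v\tau}$, \eqref{eq:record} and \eqref{eq:anti2} bound $U'(\lambda)$ from below at the record times in any bounded interval.
By \eqref{eq:B}, $\pi$ cannot blow up. So the solution is global.

\emph{Step 4: the turnpike.}
We have $v\ge c_1^2\tau\to\infty$.
So \eqref{eq:anti2} and $\theta\,\E[(x-G)_+]=1-\zeta$ imply $(\E[G]-x)/\sqrt v\to\infty$.
Put $I_0(w)=w\cdot\nabla\kappa(w)-\kappa(w)\ge0$, and
\[
\Lambda(a)=\int_0^\tau\kappa(a\pi_s)\,ds,\qquad H_\tau(a)=a\Lambda'(a)-\Lambda(a)=\int_0^\tau I_0(a\pi_s)\,ds .
\]
Then $\Lambda''\ge v$, and $\Lambda''(a)\le C_Kv$ for $0\le ab\le K$.
For large $\tau$, define $a=a_\tau>0$ by $-\Lambda'(a)=x$, and put $N=N_\tau=a^2v$.
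Since $av\le\E[G]-x$, \eqref{eq:record} gives $ab\le C_1$ at record times, for a fixed $C_1$.

Let $\tilde\PP$ be proportional to $e^{-aG}\PP$, and let $k(u)=u_+e^{-u}$. Then
\begin{equation}\label{eq:ctrepr}
U(\lambda+u/a)-\zeta=\frac\theta a\,e^{-H_\tau(a)}e^ug(u),\qquad g(u)=\tilde\E[k(u+a(x-G))].
\end{equation}
Taking $u=0$ gives $N/2\le H_\tau(a)\le\log(C/a)$. In particular, $a\to0$.

Consider any sequence of times tending to infinity along which $ab\le K$.
Then $\E[G]-x\le C_Kav$, so $N\to\infty$.
Under $\tilde\PP$, the variable $a(x-G)$ is the sum of a centered normal variable of variance $N$ and an independent centered variable of variance at most $C_KN$.
Hence $g(0)\ge c_KN^{-1/2}$.
Lemma~\ref{lem:heat} and \eqref{eq:ctrepr} now give, along this sequence,
\begin{equation}\label{eq:ctlocal}
U(\lambda+u/a)\to\zeta+(1-\zeta)e^u\ \text{ locally uniformly},\qquad \log(1/a)\sim H_\tau(a)\asymp N .
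\end{equation}

We claim that $a_\tau b_\tau$ is bounded for all large $\tau$.
This is clear if $b_\tau$ is bounded.
Otherwise, choose a record time $s\le\tau$ with $b_s=b_\tau$. Then $s\to\infty$, and \eqref{eq:ctlocal} holds along these $s$.
If $a_\tau\ge2a_s$, then, since $H$ increases in both arguments,
\[
\log(C/a_s)\ge H_\tau(a_\tau)\ge H_s(2a_s)\ge H_s(a_s)+\tfrac32N_s\ge(1+c+o(1))\log(1/a_s).
\]
This is impossible for large $\tau$.
So $a_\tau b_\tau\le2C_1$, and \eqref{eq:ctlocal} holds as $\tau\to\infty$.

By convexity, \eqref{eq:ctlocal} implies $U'(\lambda)/a\to1-\zeta$.
So, by \eqref{eq:ct}, every limit point $w$ of the bounded family $a_\tau\pi_\tau$ satisfies
\[
(1-\zeta)\Big(w+\int z(1-e^{-w\cdot z})\,\nu(dz)\Big)=\vartheta .
\]
This is the first-order condition for $w^*$. Hence $a_\tau\pi_\tau\to w^*$.

\emph{Step 5: the growth rate.}
Put $\beta_\tau=|\pi_\tau|/|w^*|$. This function is continuous, and $\beta_\tau\sim1/a_\tau$.
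The ratios $\beta_s/\beta_\tau$ are bounded for $s\le\tau$, and $|\nabla I_0(w)|\le C|w|$ on bounded sets.
So \eqref{eq:ctlocal} gives
\[
\log\beta_\tau\sim\int_0^\tau I(\beta_s/\beta_\tau)\,ds .
\]
The bounds \eqref{eq:I} hold here, since $\phi''\ge|w^*|^2$.
As in Step 3 of Appendix~\ref{pf:growth}, $\beta$ is asymptotic to its running maximum, and we may replace it by that maximum.
Then $\int_{\{\beta_s\le z\}}I(\beta_s/z)\,ds\sim\log z$ as $z\to\infty$.
Integrating with respect to $dz/z$ gives
\[
\tfrac12(\log\beta_\tau)^2\,(1+o(1))=\Gamma\tau-O(\log\beta_\tau).
\]
Therefore $\log|\pi_\tau|\sim\sqrt{2\Gamma\tau}$.

\end{document}
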